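# How Many External Controls Does a Sparse Bias Function Cost? A Sharp Exponent via a Multivariate Müntz Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls (ECs) can supplement a randomized experiment (RE) if their bias is modeled. The double penalty integration estimator of Cheng, Wu and Yang (2023) models the bias by a few selected terms of a power series. We ask how many ECs are needed when the bias has $s$ such terms, of arbitrary degrees, in $d$ covariates. The answer depends on how well $s$ monomials can approximate a constant, and Müntz's formula bounds the resulting variance inflation by $(s+1)^{2d}$. We prove that, for every fixed $d$, the worst-case inflation is $s^{2+o(1)}$ on $[0,1]^d$ and $s^{1+o(1)}$ on $[-1,1]^d$. Moreover, one weight function, depending only on the product of the covariates, attains these exponents for all supports simultaneously. This gives an estimator that needs no variable selection. It also locates the minimax threshold for borrowing: an RE of size $n$ needs about $ns^2$ or $ns$ ECs, respectively. We find the exact asymptotic risk on both sides of the threshold.

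## 1 INTRODUCTION

Randomized experiments identify the average treatment effect (ATE), but their control arms are often small. External controls may be plentiful, but their outcomes need not be comparable with those of the concurrent controls. Cheng et al. (2023) add a bias function for the ECs to an analysis of covariance (ANCOVA) model. Their double penalty integration estimator (DPIE) selects terms of both functions from a sieve, which is a power series in their examples. They show that the DPIE behaves like the oracle that knows the relevant terms, and they argue that it improves on the RE-only estimator.

This leaves open how quickly the gain disappears as the bias function acquires more terms. With $d$ covariates, the sieve contains many nearly collinear interactions. A few of them might absorb almost everything the ECs say about the ATE.

Earlier work describes the gain for a given bias model. Li et al. (2023) derive the efficiency bound without bias. Liu et al. (2025) find in simulations that constant or flexible bias models leave little gain. For a known bias space of fixed dimension, Yao and Yin (2026) express the gain as the squared norm of a projection. Our question requires a bound on such a projection over all spaces spanned by $s$ monomials.

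This is a quantitative form of the multivariate Müntz problem, whose qualitative form is discussed by Kroó (1994). Let $P$ have $s$ nonconstant monomials. In one variable, Müntz's distance formula gives $P(0)^2\le(s+1)^2\int_0^1P^2$ (Borwein and Erdélyi, 1995). Applying it in each coordinate gives the factor $(s+1)^{2d}$ on $[0,1]^d$. Chkifa et al. (2015) obtain $(s+1)^2$ for downward closed supports, meaning that every divisor of a selected monomial is also selected. Their argument uses a tensor Legendre basis, which other supports do not have, and coordinatewise penalties do not enforce this hierarchy. The Remez inequalities of Brudnyi and Yomdin (2016) allow arbitrary supports, but their constants are exponential in $s$ and depend on the degree. To our knowledge, the correct exponent for arbitrary supports was not known for any $d\ge2$.

Our contributions are the following.

1. We reduce the exponent $2d$ to the sharp value $2$, for arbitrary supports and degrees. On the centered cube the sharp exponent is $1$.
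2. We construct one weight function that recovers the constant term of every $s$-term polynomial, to any prescribed accuracy, with the same exponent. It requires neither selection consistency nor a minimum signal strength.
3. We determine the exact asymptotic minimax risk for the ATE on both sides of the resulting sample size threshold.

Section 2 relates the efficiency gain to an approximation problem. Section 3 gives the estimator and the main theorems. Section 4 evaluates the gain in a design of Cheng et al. (2023), and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 PROBLEM SETUP

We observe $n$ i.i.d. RE subjects ($S=1$) and an independent sample of $m$ i.i.d. ECs ($S=0$). Each subject has covariates $X\in\mathcal X$, a binary treatment $A$ and an outcome $Y$. All ECs have $A=0$. The dimension $d$ is fixed, and we consider two designs:

- the *corner design* $\mathcal X=[0,1]^d$, for which we set $\gamma=2$;
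- the *centered design* $\mathcal X=[-1,1]^d$, for which we set $\gamma=1$.

Cheng et al. (2023) scale the covariates to $[0,1]$ in their application and use a centered cube in their second simulation.

Let $U$ be the uniform law on $\mathcal X$, and let $\|\cdot\|$ be the $L^2(U)$ norm. Write $x^\nu=\prod_jx_j^{\nu_j}$. Let $\mathcal P_s$ be the set of real polynomials, of any degree, with at most $s$ nonconstant monomials.

**Assumption 1.** In the RE, $A$ is independent of $X$, with $\mathbb P(A=1)=\pi_A\in(0,1)$. The outcomes satisfy
$$Y=\beta_{\rm int}+\tau A+\beta_X^{\rm T}p_\mu(X)+(1-S)b_0(X)+\epsilon,$$
where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $(X,A,S)$.

**Assumption 2.** The covariate laws $Q_1$ in the RE and $Q_0$ in the ECs are fixed. Their densities with respect to $U$ lie in $[c,1/c]$ for some $c>0$.

**Assumption 3.** The vector $p_\mu$ lists $k_1$ fixed nonconstant monomials, with exponent set $\Lambda_\mu$. The bias function satisfies $b_0\in\mathcal P_s$ and $b_0(0)=0$.

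Here $\tau$ is the ATE. The restriction $b_0(0)=0$ says that the constant is not among the bias terms. Theorem 1 shows that there is no gain without it.

For a finite set $\Lambda$ of nonzero exponents and a law $Q$, define
$$\kappa_Q(\Lambda)=\sup\left\{\frac{P(0)^2}{\mathbb E_QP^2}:0\ne P\in{\rm span}(1,x^\nu:\nu\in\Lambda)\right\}.$$
This is the reciprocal of the Christoffel function at the origin. It is also the factor by which the regressors $x^\nu$ inflate the asymptotic variance of an estimated intercept. Put $\kappa_\mu=\kappa_{Q_1}(\Lambda_\mu)$.

**Theorem 1 (Oracle information).** *Under Assumptions 1–3, suppose the support $\Lambda$ of $b_0$ is known. The efficient information for $\tau$ is*
$$\sigma^{-2}\{n\pi_A(1-\pi_A)+\pi_A^2\Gamma\},$$
*where*
$$\left\{\frac{\kappa_\mu}{n}+\frac{\kappa_{Q_0}(\Lambda\cup\Lambda_\mu)}{m}\right\}^{-1}\le\Gamma\le\left\{\frac1n+\frac{\kappa_{Q_0}(\Lambda)}m\right\}^{-1}.$$
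*The first inequality is an equality if $\Lambda_\mu\subset\Lambda$. If a free constant is added to the bias model, then $\Gamma=0$.*

Theorem 1 is a standard projection calculation, of the same kind as in Yao and Yin (2026). The inverse of this information is the oracle variance of the DPIE. The last assertion qualifies the strict gain stated in Theorem 4 of Cheng et al. (2023): the constant must lie outside the span of the selected bias terms.

The first-order gain is therefore governed by the ratio of $m$ to $n\kappa_{Q_0}(\Lambda)$. By Assumption 2, $\kappa_{Q_0}$ and $\kappa_U$ agree up to constant factors. We need to know how large $\kappa_U(\Lambda)$ can be, and how much is lost when $\Lambda$ is unknown.

## 3 A SELECTION-FREE BORROWING METHOD

### 3.1 Main Idea

The EC mean $\mu_{0,0}=\beta_{\rm int}+\beta_X^{\rm T}p_\mu+b_0$ lies in $\mathcal P_{s+k_1}$ and has constant term $\beta_{\rm int}$. Suppose one function $h$ of moderate norm satisfies $\mathbb E_U(hP)\approx P(0)$ for all $P\in\mathcal P_{s+k_1}$. Then we can borrow without finding the support.

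Consider the sieve of $K=(q+1)^d$ monomials with exponents in $\{0,\dots,q\}^d$. The estimator has three steps.

1. Regress the EC outcomes on the full sieve by ordinary least squares (OLS), obtaining $\hat\mu_{0,0}$.
2. Set $\hat\beta_{\rm int}=\mathbb E_U(h\hat\mu_{0,0})$.
3. In the RE, regress $Y-\hat\beta_{\rm int}$ on $A$ and $p_\mu(X)$ without an intercept. Let $\hat\tau$ be the coefficient of $A$.

This estimator is linear in the outcomes and does not use the covariate densities.

### 3.2 Theoretical Properties

Let
$$\psi(s)=\exp\sqrt{\log(s+16)\,\log\log(s+16)}.$$
Every fixed power of $\psi(s)$ is $s^{o(1)}$. Our main result is the following.

**Theorem 2 (One weight for all supports).** *There is a constant $C=C(d)$ with the following property. For every $s\ge1$ and $0<\varepsilon\le1/e$, there is a real function $h=h_{s,\varepsilon}$, depending on $x$ only through $|x_1\cdots x_d|$, such that*
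$$\|h\|^2\le s^\gamma\,\psi(s)^C\log^C(1/\varepsilon)$$
*and*
$$|\mathbb E_U(hP)-P(0)|\le\varepsilon\|P\|\qquad\text{for all }P\in\mathcal P_s.$$

The weight is given by the one-dimensional integral (S10). The next theorem shows that the exponent $\gamma$ cannot be improved even when the support is known.

**Theorem 3 (Sharp exponent).**

*(a) There is a constant $C=C(d)$ such that, for all $s\ge1$,*
$$16^{-d}s^\gamma\le\sup_{|\Lambda|\le s}\kappa_U(\Lambda)\le s^\gamma\psi(s)^C.$$

*(b) The exponent in (a) requires fixed $d$. In the corner design, there are an absolute constant $c_0>0$ and supports with $|\Lambda|\to\infty$ and $d=O(\log|\Lambda|)$ for which $\kappa_U(\Lambda)\ge(|\Lambda|+1)^{2+c_0}$.*

In fixed dimension, then, arbitrary supports have the same worst-case exponent as hierarchical ones. Part (b) shows that the dimension-free inequality of Chkifa et al. (2015) is false without the hierarchy.

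The proof of Theorem 2 bounds the growth of the Mellin transform of $P$ on polydiscs of different radii. The span of a set of monomials is invariant under dilation of each coordinate separately. Consequently, one direction of fast growth on a polydisc of radius $R$ produces about $R^d$ independent directions, unless the growth is already present in fewer variables. Comparing this count with the number of monomials, over a sequence of radii, removes the factor $d$ from the exponent.

### 3.3 Comparison with the RE-only Estimator

Fix $D>0$. Let $\mathcal M$ be the model in Assumptions 1–3, with $p_\mu$ and $b_0$ in the sieve of size $K$, and with $|\beta_{\rm int}|$, $|\tau|$, $\|\beta_X\|_\infty$ and $\|b_0\|$ at most $D$. The support of $b_0$ is unknown. Define the minimax risk
$$\mathcal R=\inf_{\tilde\tau}\sup_{\mathcal M}\mathbb E(\tilde\tau-\tau)^2.$$
We clip estimators to $[-D,D]$ and set them to zero if a required Gram matrix is singular.

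**Theorem 4 (Threshold for borrowing).** *Let $n\to\infty$, with $m,s,K$ depending on $n$ and $\max(k_1,1)\le s<K$. There is a constant $C=C(d)$ such that the following hold.*

*(a) If $m/(ns^\gamma)\to0$, then*
$$n\mathcal R\to\frac{\sigma^2}{\pi_A(1-\pi_A)},$$
*and the RE-only ANCOVA estimator attains this limit.*

*(b) If $m/\{ns^\gamma\psi(s)^C\log^Cm\}\to\infty$ and $K^2\log m/m\to0$, then*
$$n\mathcal R\to\frac{\sigma^2}{\pi_A(1-\pi_A)+\pi_A^2/\kappa_\mu},$$
*and the estimator of Section 3.1 with $h=h_{2s,1/m}$ attains this limit.*

For example, suppose $m/n$ and $s$ are positive powers of $n$ and the sieve condition holds. The gain then disappears at $s=(m/n)^{1/2+o(1)}$ in the corner design and at $s=(m/n)^{1+o(1)}$ in the centered design. Neither exponent involves $d$ or the degree. In part (b), the sieve condition is weaker than the condition $K^5/(n+m)\to0$ used for the oracle property of the DPIE.

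Linear estimators can be far from minimax over sparse classes (Cai and Low, 2004). Here a linear estimator reaches the threshold up to subpolynomial factors.

## 4 NUMERICAL ILLUSTRATION

We evaluate Theorem 1 exactly in Setting S1 of the second simulation of Cheng et al. (2023). There $n=m=1000$, $\pi_A=1/2$, $\sigma=1$, and the covariates are uniform on a centered square. The outcome terms are $X_1^2,X_2$, and the bias terms are $X_1^2,X_2^3$.

Terms that are odd in $X_2$ drop out of the projection by symmetry. For $X_1$ uniform on a symmetric interval, the remaining term gives
$$\kappa=1+\frac{(\mathbb EX_1^2)^2}{\mathbb V(X_1^2)}=\frac94.$$
Table 1 reports the resulting variance, together with the effect of enlarging the bias model.

**Table 1.** Oracle variance of the ATE estimator. The RE-only variance is $4.00\times10^{-3}$.

| Even terms in the bias model | $\kappa$ | $\Gamma$ | Variance $\times10^3$ |
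|---|---|---|---|
| $X_1^2$ | $9/4$ | 222.2 | 3.27 |
| $X_1^2,\ X_1^4$ | $225/64$ | 173.4 | 3.41 |
| $X_1^2,\ X_2^2,\ X_1^2X_2^2$ | $81/16$ | 136.8 | 3.52 |
| $1,\ X_1^2$ | $\infty$ | 0 | 4.00 |

Cheng et al. (2023, Table 1) report estimated variances of $3.27\times10^{-3}$ for the DPIE and $4.00\times10^{-3}$ for ANCOVA. Both agree with the calculation. The gain in that experiment is thus accounted for by the absence of a constant from the bias function.

## 5 DISCUSSION

In the worst case, an $s$-term power series bias reduces $m$ ECs to an effective sample of size $m/s^{\gamma+o(1)}$. The exponent depends on whether the point of zero bias is at a corner or at the center of the covariate region. Since shifting the covariates changes the restriction $b_0(0)=0$, the choice of origin is a substantive assumption.

Our optimality statements assume a correct, homoscedastic ANCOVA model, and the estimator needs an upper bound on $s$. The constants in Theorem 2 are large, so we make no claim about small samples. We do not know whether the factor $\psi(s)^C$ in Theorem 3 can be replaced by a constant depending on $d$. We also leave open the minimax risk inside the subpolynomial window of Theorem 4.

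---

# Supplementary Material

Section S1 sets up the transforms used for Theorem 2. Section S2 proves Theorems 1–4.

## S1 Notation and preliminary bounds

The use of Mellin transforms and Blaschke products is classical in Müntz theory (Borwein and Erdélyi, 1995). In this section and in Section S2.2, $C$ denotes constants that depend only on $d$.

Put $\alpha=\gamma/2$. Let $\|\cdot\|_\alpha$ be the norm of $L^2([0,1]^d,\prod_jx_j^{\alpha-1}dx)$. We use the same weights for functions of fewer variables, and all operator norms refer to these spaces. Fix an integer $L\ge3$, and let $V$ be the complex span of at most $e^L$ monomials. For integers $v\ge0$, set
$$z_v=v+\alpha/2+1/L,$$
so that $1/4<z_0<1$.

For $I\subset[d]=\{1,\dots,d\}$ and $\lambda\in\mathbb C^I$, write
$$|\lambda|=\max_{j\in I}|\lambda_j|,\qquad t(\lambda)=\max\{0,\ {\rm Re}\,\lambda_j:j\in I\}.$$
Define the partial Mellin transform on $V$ by
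$$M_I(\lambda)x^\nu=\prod_{j\in I}\frac1{z_{\nu_j}-\lambda_j}\prod_{j\notin I}x_j^{\nu_j}.$$
If $t(\lambda)=0$, this operator integrates against $\prod_{j\in I}x_j^{z_0-1-\lambda_j}dx_j$. Since $\int_0^1x^{2z_0-1-\alpha}dx=L/2$, the Cauchy–Schwarz inequality gives
$$\|M_I(\lambda)\|\le L^d\qquad\text{if }t(\lambda)=0.\tag{S1}$$

For an integer $R\ge L$ and a finite set $F$ of nonnegative integers, let
$$\omega_R(z)=\prod_{v=0}^{8R}\Big(1-\frac z{z_v}\Big),\qquad B_F(z)=\prod_{v\in F}\frac{z_v-z}{z_v+z},\qquad B_R=B_{\{0,\dots,8R\}}.$$
We have $\prod_{v=0}^{8R}(1+4R/z_v)\le(1+16R)\binom{12R}{4R}\le e^{CR}$. Comparing factors gives
$$\begin{aligned}|\omega_R(z)|&\le e^{CR}&&\text{if }|z|\le4R,\\ |\omega_R(z)|&\ge1&&\text{if }{\rm Re}\,z\le0,\\ |\omega_R(z)|&\ge|B_R(z)|&&\text{if }{\rm Re}\,z\ge0.\end{aligned}\tag{S2}$$
Next, $\log|(1+w)/(1-w)|\le2\,{\rm Re}\,w+|w|^3$ for $|w|\le1/2$, and $\sum_{v>8R}(4R/v)^3\le R/2$. Hence, if $F\supset\{0,\dots,8R\}$, ${\rm Re}\,z\ge0$ and $|z|\le4R$, then
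$$\left|\frac{\omega_R(z)}{B_F(z)}\right|\le\exp\Big(CR+2\,{\rm Re}\,z\sum_{v\in F,\ v>8R}\frac1v\Big).\tag{S3}$$
Here and below, removable singularities are filled in by continuity.

Define
$$G_{I,R}(\lambda)=\prod_{j\in I}\omega_R(\lambda_j)\,M_I(\lambda).$$
This function is holomorphic near $|\lambda|\le4R$, and it satisfies the crude bound
$$\|G_{I,R}(\lambda)\|\le e^{CRL}\qquad(|\lambda|\le4R).\tag{S4}$$
To see this, let $J=\{j:{\rm Re}\,\lambda_j>0\}$. Let $F_j$ consist of $0,\dots,8R$ and all exponents of $x_j$ occurring in $V$. The function $\prod_{j\in J}B_{F_j}(\lambda_j)M_I(\lambda)$ is bounded and holomorphic on the right half-plane in each $\lambda_j$, $j\in J$. Its Blaschke factors have modulus one on the imaginary axis. By (S1) and the maximum principle, its norm is at most $L^d$. Now apply (S2) and (S3). The sum in (S3) has at most $e^L$ terms and is therefore at most $1+L$.

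Finally, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of an operator $G$, padded with zeros. Put
$$[G]_\ell=(\sigma_1\cdots\sigma_\ell)^{1/\ell}=\|{\wedge}^\ell G\|^{1/\ell}.$$
Then $\sigma_\ell\le[G]_\ell\le\|G\|$. If $G$ depends holomorphically on a parameter, so does $\wedge^\ell G$, and hence $\log[G]_\ell$ is plurisubharmonic.

## S2 Proof

### S2.1 Proof for Theorem 1

Let $g\in{\rm span}(1,p_\mu)$ and $b\in{\rm span}(x^\nu:\nu\in\Lambda)$. Move $\tau$ at unit speed, the control mean at speed $-\pi_Ag$, and the bias at speed $-\pi_Ab$. Since $A$ is independent of $X$, the Fisher information of this path is
$$\sigma^{-2}\Big[n\pi_A(1-\pi_A)+\pi_A^2\big\{n\mathbb E_{Q_1}(1-g)^2+m\mathbb E_{Q_0}(g+b)^2\big\}\Big].\tag{S5}$$
The efficient information is the minimum over $(g,b)$, so $\Gamma$ is the minimum of the expression in braces.

If $g(0)=y$, that expression is at least
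$$n(1-y)^2/\kappa_\mu+my^2/\kappa_{Q_0}(\Lambda\cup\Lambda_\mu).$$
Minimizing over $y$ gives the lower bound. When $\Lambda_\mu\subset\Lambda$, the functions $g$ and $g+b$ vary freely subject to having the same value at zero, so the bound is attained. Restricting $g$ to constants gives the upper bound. If constants are allowed in the bias, take $g=1$ and $b=-1$. ∎

### S2.2 Proof for Theorem 2

Let $C_*$ be a constant, to be fixed in the proof of Lemma 1. For $a\ge0$, let $N_I(R,a)$ be the least codimension of a subspace of $V$ on which
$$\|G_{I,R}(\lambda)P\|_\alpha\le e^{a\,t(\lambda)+C_*R}\|P\|_\alpha\qquad\text{for all }|\lambda|\le R.\tag{S6}$$
Clearly $N_\emptyset=0$ and $N_I\le e^L$. We will show that $N_{[d]}(R,a)=0$ for some $a=2L+o(L)$. The main step is a recursion between radii.

**Lemma 1.** *There are constants $C_*,C_0>0$, depending only on $d$, with the following property. Let $|I|=k\ge1$, let $R\ge L$ and $\vartheta\ge16$ be integers, and let $a\ge0$. If $a'=a+2k\log\vartheta+C_0\le4L$, then*
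$$N_I(R,a')\le\sum_{J\subsetneq I}N_J(\vartheta R,a)+L^{C_0}\vartheta^{-k}N_I(\vartheta R,a).$$

*Proof.* In this proof, constants $C'$ may depend on $d$ and $C_*$, whereas constants $C$ do not depend on $C_*$.

Put $R'=\vartheta R$ and $N=N_I(R',a)$. Let $W$ be a subspace attaining $N$. Let $V_0$ be the intersection of subspaces attaining $N_J(R',a)$, over all $J\subsetneq I$. Set
$$r=\lceil R'/L\rceil,\qquad\ell=\lfloor LN/r^k\rfloor+1.$$

**Step 1: a dimension count at radius $R'$.** We claim that
$$\big[G_{I,R'}(\lambda^0)|_{V_0}\big]_\ell\le e^{a\,t(\lambda^0)+C'R'}\qquad(|\lambda^0|\le R'/2).\tag{S7}$$

Parametrize a neighborhood of $\lambda^0$ by
$$\lambda_j=\lambda_j^0-R'\log\{1+\zeta_j/(4L)\},\qquad|\zeta_j|\le1.$$
Then $|\lambda-\lambda^0|\le R'/(2L)$. In particular, $|\lambda|\le R'$ and $a\,t(\lambda)\le a\,t(\lambda^0)+2R'$. The inverse map is $\zeta_j=4L\{e^{(\lambda_j^0-\lambda_j)/R'}-1\}$.

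Let $Z_j$ be the operator that multiplies $x^\nu$ by $4L\{e^{(\lambda^0_j-z_{\nu_j})/R'}-1\}$. It preserves $V$. The univariate map $p(x)\mapsto e^{-z_0/R'}p(e^{-1/R'}x)$ multiplies $x^v$ by $e^{-z_v/R'}$, and it is a contraction because $2z_0>\alpha$. Hence $\|Z_j\|\le4L(e^{1/2}+1)\le11L$.

For a univariate polynomial $p$, checking on monomials gives
$$M_{\{j\}}(\lambda_j)(Z_j-\zeta_j)p=-4Le^{(\lambda^0_j-\lambda_j)/R'}\int_{e^{-1/R'}}^1p(x)\,x^{z_0-1-\lambda_j}dx.$$
On the interval of integration $|x^{-\lambda_j}|\le e$, so this functional has norm at most $CL^2$. Factoring $Z_j^u-\zeta_j^u$, we obtain, for $0\le u<r$,
$$M_{\{j\}}(\lambda_j)Z_j^u=\zeta_j^uM_{\{j\}}(\lambda_j)+\chi_{j,u},$$
where $\chi_{j,u}$ is a functional in the variable $x_j$ with
$$\|\chi_{j,u}\|\le CL^2u(11L)^u\le e^{CR'}.$$
Taking tensor products gives, for $\mathbf u\in\{0,\dots,r-1\}^I$,
$$M_I(\lambda)Z^{\mathbf u}-\zeta^{\mathbf u}M_I(\lambda)=\sum_{J\subsetneq I}\ \prod_{j\in J}\zeta_j^{u_j}\Big(\bigotimes_{j\in I\setminus J}\chi_{j,u_j}\Big)M_J(\lambda_J).$$
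Multiply by $\prod_{j\in I}\omega_{R'}(\lambda_j)$. By (S2) and the definition of $V_0$,
$$\|G_{I,R'}(\lambda)(Z^{\mathbf u}-\zeta^{\mathbf u})P\|_\alpha\le e^{a\,t(\lambda^0)+C'R'}\|P\|_\alpha\qquad(P\in V_0).\tag{S8}$$

Consider the Hilbert space of $V_0$-valued polynomials $\mathbf p(\zeta)=\sum_{\mathbf u}\zeta^{\mathbf u}P_{\mathbf u}$, with $\mathbf u$ as above and $\|\mathbf p\|^2=\sum_{\mathbf u}\|P_{\mathbf u}\|_\alpha^2$. Its subspace
$$\mathcal K=\Big\{\mathbf p:\sum_{\mathbf u}Z^{\mathbf u}P_{\mathbf u}\in W\Big\}$$
has codimension at most $N$. Write $G_\zeta=G_{I,R'}(\lambda)|_{V_0}$. Both $r^k$ and $\|Z^{\mathbf u}\|$ are at most $e^{CR'}$. Thus (S8) and the definition of $W$ give
$$\|G_\zeta\,\mathbf p(\zeta)\|_\alpha\le E\|\mathbf p\|\quad(\mathbf p\in\mathcal K),\qquad E=e^{a\,t(\lambda^0)+C'R'}\ge1.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$. For $\zeta$ on the unit torus, define $e_\zeta\mathbf p=r^{-k/2}\mathbf p(\zeta)$ and $T_\zeta=e_\zeta\Pi e_\zeta^*$. Then $e_\zeta e_\zeta^*$ is the identity on $V_0$, so
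$$\|G_\zeta(1-T_\zeta)\|=\|G_\zeta e_\zeta(1-\Pi)e_\zeta^*\|\le E.$$
By Parseval's identity, the mean of ${\rm tr}\,T_\zeta$ over the torus is $r^{-k}\dim\mathcal K^\perp\le N/r^k$.

The operator $T_\zeta$ is positive semidefinite. Its eigenvectors with eigenvalue at most $1/2$ span a subspace of codimension at most $2\,{\rm tr}\,T_\zeta$. On that subspace, $G_\zeta$ has norm at most $2E$. So at most $2\,{\rm tr}\,T_\zeta$ singular values of $G_\zeta$ exceed $2E$, and (S4) bounds those that do. Therefore
$$\log[G_\zeta]_\ell\le\log(2E)+CR'L\,{\rm tr}(T_\zeta)/\ell.$$
Average over the torus and use $LN/r^k\le\ell$. The sub-mean value inequality at $\zeta=0$ now gives (S7).

**Step 2: descent to radius $R$.** We claim that, for $C_0$ large enough,
$$\sigma_\ell\big(G_{I,R}(\lambda)|_{V_0}\big)\le e^{a't(\lambda)+CR}\qquad(|\lambda|\le2R).\tag{S9}$$

Write $t=t(\lambda)$. If $t=0$, the claim follows from (S1) and (S2). Otherwise let $J=\{j:{\rm Re}\,\lambda_j>0\}$, and define
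$$\lambda_j(z)=\mathrm i\,{\rm Im}\,\lambda_j+z\,\frac{{\rm Re}\,\lambda_j}{t}\quad(j\in J),\qquad\lambda_j(z)=\lambda_j\quad(j\in I\setminus J).$$
Then $\lambda(t)=\lambda$. On the half-disc $\{{\rm Re}\,z\ge0,\ |z|\le R'/4\}$ we have $|\lambda(z)|\le R'/2$ and $t(\lambda(z))={\rm Re}\,z$. The function
$$\Phi(z)=e^{-az}\prod_{j\in J}B_{R'}(\lambda_j(z))\,M_I(\lambda(z))|_{V_0}$$
is holomorphic near this half-disc. By (S2) and (S7), $\log[\Phi]_\ell\le C'R'$ throughout the half-disc. By (S1), $\log[\Phi]_\ell\le d\log L$ on its diameter.

The harmonic measure of the semicircle at the point $t$ is $(4/\pi)\arctan(4t/R')\le6t/R'$. Subharmonicity therefore gives
$$\log[\Phi(t)]_\ell\le d\log L+6C't.$$
Now
$$G_{I,R}(\lambda)|_{V_0}=e^{at}\,\Phi(t)\prod_{j\in J}\frac{\omega_R(\lambda_j)}{B_{R'}(\lambda_j)}\prod_{j\in I\setminus J}\omega_R(\lambda_j).$$
Apply (S2) and (S3), using $\sum_{8R<v\le8R'}1/v\le\log\vartheta$ and $L\le R$. This proves (S9) for $C_0\ge6C'$. The dependence on $C_*$ has moved into the slope $a'$, and the constant $C$ in (S9) is free of it.

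**Step 3: one subspace for all $\lambda$.** Cover $\{|\lambda|\le R\}$ by at most $(CL)^{2k}$ polydiscs of radius $R/L$ with centers in that set. Their doubles lie in $\{|\lambda|\le2R\}$.

On each small polydisc, truncate the Taylor series of $G_{I,R}$ to degree less than $n'$ in each variable. By (S4) and Cauchy's estimates, the error has norm at most $k2^{k-n'}e^{CRL}$. We choose $n'\le CRL$ so that this error is at most one.

On the distinguished boundary of each small polydisc, take the product grid given by the $n'$-th roots of unity. At each grid point, (S9) provides a subspace of codimension at most $\ell-1$ in $V_0$ on which $G_{I,R}$ has norm at most $e^{a't(\lambda)+CR}$. Let $W'$ be the intersection of all these subspaces. For $C_0$ large enough, its codimension in $V_0$ is at most
$$(\ell-1)(CL)^{2k}(CRL)^k\le L^{C_0}\vartheta^{-k}N.$$

Rescale a small polydisc to unit radius. By discrete Fourier inversion, each coefficient of the truncated series is bounded by the largest value of that series on the grid. There are $(n')^k\le e^{CR}$ coefficients. Also, $a't(\lambda)$ varies by at most $8R$ on the small polydisc, because $a'\le4L$. Consequently,
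$$\|G_{I,R}(\lambda)|_{W'}\|\le e^{a't(\lambda)+CR}\qquad(|\lambda|\le R).$$
This last constant $C$ does not depend on $C_*$ or $C_0$. Take it as $C_*$, and then fix $C_0$. The subspace $W'$ satisfies (S6) with slope $a'$, and adding the codimension of $V_0$ proves the lemma. ∎

**Lemma 2.** *Put $\eta=\sqrt{L\log L}$. For $L\ge L_0(d)$ there is a number $0\le a_*\le2L+C\eta$, depending only on $L$ and $d$, such that $N_{[d]}(R,a_*)=0$ for every integer $R\ge L$.*

*Proof.* Set
$$\vartheta=\lceil e^\eta\rceil,\qquad\theta=1-(2C_0+1)\eta/L,\qquad E_0=2^{d+1}\vartheta^de^{C_0/2},\qquad\Delta_k=2k\log\vartheta+C_0.$$
For large $L$ we have $\vartheta\ge16$ and $\theta\ge1/2$. Since $(1-\theta)\log\vartheta\ge(2C_0+1)\log L$, we have, for $1\le k\le d$,
$$2^de^{\theta\Delta_k/2}\le E_0/2,\qquad e^{\theta\Delta_k/2}L^{C_0}\vartheta^{-k}\le1/2.$$

We claim that
$$N_I(R,a)\le E_0^{|I|}e^{L-\theta a/2}\qquad(R\ge L,\ 0\le a\le4L).$$
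We use induction on $k=|I|$ and, for each $k$, on $\lfloor a/\Delta_k\rfloor$, simultaneously for all $R$. The case $k=0$ is trivial. If $a<\Delta_k$, the claim follows from $N_I\le e^L$. Otherwise, Lemma 1 applied at $a-\Delta_k$ gives
$$N_I(R,a)\le e^{L-\theta a/2}\,e^{\theta\Delta_k/2}\big(2^dE_0^{k-1}+L^{C_0}\vartheta^{-k}E_0^k\big)\le E_0^ke^{L-\theta a/2}.$$

Now take $a_*=(2/\theta)(L+d\log E_0+1)$. Then $a_*\le2L+C\eta\le4L$ for large $L$. The claim gives $N_{[d]}(R,a_*)<1$, and a codimension is an integer. ∎

**Construction of the weight.** Take $L=\max\{L_0,\lceil\log(s+1)\rceil\}$ and an integer $R\ge L$. Given $P\in\mathcal P_s$, let $V$ be spanned by $1$ and the monomials of $P$. Put
$$g(z)=B_R(z)^d\,M_{[d]}(z,\dots,z)P.$$
This function is holomorphic near the half-disc $\{{\rm Re}\,z\ge0,\ |z|\le R\}$. On that half-disc, Lemma 2 and (S2) give
$$|g(z)|\le e^{a_*{\rm Re}\,z+C_*R}\|P\|_\alpha.$$
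Only the constant monomial contributes a pole of order $d$ at $z_0$. Hence $g(z_0)=b_R^d\,P(0)$, where
$$b_R=\frac1{2z_0}\prod_{v=1}^{8R}\frac v{v+2z_0}\ge\frac1{(8R+1)(8R+2)}.$$

To suppress the semicircle, we use a power of the contour factor of Newman (1980). Let $C_1=2e^{C_*+1}$ and
$$\varphi(z)=e^{-(a_*+C_1)z}(1+z^2/R^2)^R.$$
On the semicircle, $|1+z^2/R^2|=2y$ with $y={\rm Re}\,z/R$. So on the semicircle
$$|g\varphi|\le(2e^{C_*}ye^{-C_1y})^R\|P\|_\alpha\le e^{-2R}\|P\|_\alpha.$$
Put $\Theta=\{b_R^d\varphi(z_0)\}^{-1}$. Since $a_*z_0\le\alpha L+C\eta$, we have $\Theta\le R^{2d}e^{\alpha L+C\eta}$. With $w=x_1\cdots x_d$, define
$$H(x)=\frac{\Theta\,w^{z_0-\alpha}}{2\pi}\int_{-R}^R\frac{w^{-\mathrm i\xi}B_R(\mathrm i\xi)^d\varphi(\mathrm i\xi)}{z_0-\mathrm i\xi}\,d\xi.\tag{S10}$$
The function $H$ is real by conjugate symmetry. It does not depend on $P$ or $V$.

Apply Cauchy's formula to $\Theta g\varphi$ at $z_0$, where its value is $P(0)$. By the integral form of $M_{[d]}$, the diameter contributes $\int HP\,w^{\alpha-1}dx$. The semicircle contributes at most $\Theta e^{-2R}\|P\|_\alpha$ in absolute value. Thus
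$$\Big|P(0)-\int_{[0,1]^d}HP\,w^{\alpha-1}dx\Big|\le\Theta e^{-2R}\|P\|_\alpha.$$
The integrand in (S10) has modulus at most $4$, and $\|w^{z_0-\alpha}\|_\alpha^2=(L/2)^d$. Hence $\|H\|_\alpha\le2R\,\Theta L^{d/2}$.

Choose $R=\lceil C\{L+\log(1/\varepsilon)\}\rceil$, with $C$ large enough that $\Theta e^{-2R}\le2^{-d}\varepsilon$. Since $e^L\le Cs$ and $L\le e^\eta\le\psi(s)^C$, we obtain
$$\|H\|_\alpha^2\le s^{2\alpha}\psi(s)^C\log^C(1/\varepsilon).$$

In the corner design, $\alpha=1$ and we take $h=H$.

In the centered design, take $h(x)=2^dH(x_1^2,\dots,x_d^2)$. Averaging $P$ over all sign changes of the coordinates gives a polynomial $\tilde P(x_1^2,\dots,x_d^2)$ with $\tilde P\in\mathcal P_s$ and $\tilde P(0)=P(0)$. This averaging does not increase the norm. Under $U$, the squared coordinates have density $2^{-d}\prod_jy_j^{-1/2}$. Therefore
$$\|\tilde P\|_{1/2}\le2^{d/2}\|P\|,\qquad\|h\|^2=2^d\|H\|_{1/2}^2,\qquad\mathbb E_U(hP)=\int_{[0,1]^d}H\tilde P\,w^{-1/2}dx.$$
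The case $\alpha=1/2$ completes the proof. ∎

### S2.3 Proof for Theorem 3

**(a)** Theorem 2 with $\varepsilon=1/e$ gives $|P(0)|\le(\|h\|+1)\|P\|$ on $\mathcal P_s$. This is the upper bound.

For the lower bound, let $\ell=\lfloor(s+1)^{1/d}\rfloor$ and $\Lambda_\square=\{0,\dots,\ell-1\}^d\setminus\{0\}$. Let $\phi_v$ be the orthonormal Legendre polynomials of the relevant interval. Then
$$\kappa_U(\Lambda_\square)=\Big\{\sum_{v<\ell}\phi_v(0)^2\Big\}^d.$$
On $[0,1]$ we have $\phi_v(0)^2=2v+1$, so the sum is $\ell^2$. On $[-1,1]$ we have $\phi_{2v}(0)^2=(4v+1)\binom{2v}v^216^{-v}\ge1$, so the sum is at least $\ell/2$. Since $\ell\ge s^{1/d}/2$, both cases give $\kappa_U(\Lambda_\square)\ge16^{-d}s^\gamma$.

**(b)** For even $d$, let
$$P(x)=\prod_{j=1}^d\Big(1-\frac{3x_j}2\Big)-\Big(\frac9{10}\Big)^{d/2}\prod_{j=1}^d\Big(1-\frac{5x_j}3\Big).$$
All terms of degree $d/2$ cancel. So the number of terms of $P$, including the constant, satisfies
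$$T\le2^d-\binom d{d/2}\le2^d\Big(1-\frac1{d+1}\Big).$$
The two univariate factors have squared norms $1/4$ and $7/27$. Hence
$$\frac{P(0)}{\|P\|}\ge2^d\,\frac{1-(9/10)^{d/2}}{1+(14/15)^{d/2}}.$$
Fix an even $d$ large enough that this ratio exceeds $T$, and write the ratio as $T^{1+c_0/2}$. The product of $j$ copies of $P$ in disjoint sets of variables has $T^j$ terms, $jd$ variables and ratio $(T^j)^{1+c_0/2}$. Its nonconstant monomials form the required support. ∎

### S2.4 Proof for Theorem 4

In this proof, implied constants may depend on the fixed quantities of the model.

**Lower bounds.** Take the path in (S5) through the zero parameter, with $|\tau|\le t_0$. Its information $\mathcal I$ is constant. If the path lies in $\mathcal M$, the van Trees inequality with a squared cosine prior (Gill and Levit, 1995) gives
$$\mathcal R\ge(\mathcal I+\pi^2/t_0^2)^{-1}.$$

For (a), the box $\Lambda_\square$ lies in the sieve because $s<K$. Let $P$ be its extremal polynomial, normalized so that $P(0)=1$. Then $\|P\|^2\le\min(1,16^ds^{-\gamma})$. Take $g=1$ and $b=P-1$. Since $\|b\|\le2$, a fixed $t_0>0$ keeps the path in $\mathcal M$. Moreover,
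$$\sigma^2\mathcal I=n\pi_A(1-\pi_A)+O(ms^{-\gamma})=n\pi_A(1-\pi_A)+o(n).$$

For (b), let $g$ be the $L^2(Q_1)$ projection of $1$ onto the span of $p_\mu$, and take $b=-g$. This is allowed because $k_1\le s$, and again a fixed $t_0$ suffices. Now
$$\sigma^2\mathcal I=n\{\pi_A(1-\pi_A)+\pi_A^2/\kappa_\mu\}.$$
Both lower bounds follow.

**Upper bounds.** Fix $\delta\in(0,1)$. The RE regressors are bounded, have fixed dimension and have a nonsingular population Gram matrix. Except on an event of exponentially small probability, their empirical Gram matrix is at least $1-\delta$ times the population one. Because of clipping, any event of probability $o(1/n)$ contributes $o(1/n)$ to the risk.

On the good event, the RE-only OLS estimator is conditionally unbiased with variance at most $\sigma^2/\{(1-\delta)n\pi_A(1-\pi_A)\}$. Letting $\delta\downarrow0$ proves (a).

For (b), the assumptions imply $m\ge n$ eventually. Let $\phi(x)\in\mathbb R^K$ be the tensor Legendre basis of the sieve, orthonormal under $U$. Then $\|\phi(x)\|_2^2\le K^2$ and $\mathbb E_{Q_0}\phi\phi^{\rm T}\succeq cI$.

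We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $K\times K$ matrices, each of norm at most $M$, whose expectation is at least $\mu I$. The bound states that the smallest eigenvalue of the sum is below $\mu/2$ with probability at most $Ke^{-\mu/(8M)}$. It follows that the empirical EC Gram matrix is at least $(c/2)I$, except with probability
$$Ke^{-cm/(8K^2)}=o(1/m).$$

Condition on covariates and treatments for which both Gram bounds hold. The fit $\hat\mu_{0,0}$ is unbiased, and $\mu_{0,0}\in\mathcal P_{2s}$ has bounded norm. By Theorem 2, $\hat\beta_{\rm int}$ has bias $O(1/m)$. By Bessel's inequality, its variance is at most
$$\frac{2\sigma^2}{cm}\|\mathbb E_U(h\phi)\|_2^2\le\frac{2\sigma^2\|h\|^2}{cm}=o(1/n).$$
These bounds are uniform over $\mathcal M$.

Before clipping,
$$\hat\tau-\tau=\xi_n+w_n(\beta_{\rm int}-\hat\beta_{\rm int}).$$
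Here $\xi_n$ and $w_n$ are the coefficients of $A$ when the RE errors and the constant $1$, respectively, are regressed on $(A,p_\mu)$. The RE Gram bound gives $w_n=O(1)$. The term $\xi_n$ is conditionally centered and independent of the ECs. Since
$$\min_\beta\mathbb E\big[\{A-\beta^{\rm T}p_\mu(X)\}^2\mid S=1\big]=\pi_A(1-\pi_A)+\pi_A^2/\kappa_\mu,$$
we conclude that
$$\sup_{\mathcal M}\ n\,\mathbb E(\hat\tau-\tau)^2\le\frac{\sigma^2}{(1-\delta)\{\pi_A(1-\pi_A)+\pi_A^2/\kappa_\mu\}}+o(1).$$
Letting $\delta\downarrow0$ matches the lower bound. ∎
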